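# Minimax Regret for Persistent Surveillance with Long Travel Times and Unknown Variation

Claude

*Autonomous unpublished manuscript*

***Abstract*— A robot counts Poisson events at $n$ stations for time $T$. The rates are at most 1 and have total variation at most $V$. A trip between stations takes time at most $D$, where $D\ge1$, and nothing is observed on the way. Baykal, Rosman, Claici and Rus obtained weak regret $O(V^{1/3}(nT)^{2/3})$ for known $V$ and negligible travel times. We remove both assumptions and show that, for $V\ge1$ and $T\ge nD$, the minimax weak regret is, up to logarithmic factors,**

$$\min\Big\{(nD)^{1/3}T^{2/3},\ \ \sqrt{nDT}+(nD)^{1/3}V^{2/9}T^{4/9}+(nD^2VT)^{1/3}\Big\}.\tag{1}$$

**One policy attains this rate for every $V$. The cost of drift has a phase transition at $D=(T/V)^{1/3}$. Below this threshold it is governed by Poisson noise. Above it, the exponents of $D$, $V$ and $T$ all change, and the cost comes from disagreements between stations that are too rare to be worth a trip.**

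## I. Introduction

A robot that monitors several distant sites can compare them only by moving between them. When the event rates drift, each comparison is confounded, since a higher count after a trip may mean either a better site or a busier hour. More trips reduce this uncertainty, but every trip loses events.

We determine the price of this trade-off in the model of Baykal et al. [1], where the benchmark is the best single station. Our contributions are as follows.

1) A policy that is not told $V$ and attains (1) up to logarithmic factors, for short and long travel times alike (Theorem 1).
2) A matching lower bound in all four parameters, which holds even if $V$ is known (Theorem 2). Its last term identifies a separate regime for slow robots.
3) As a consequence, regret $\tilde O(\sqrt{nT}+(nVT)^{1/3})$ for adversarial bandits with unit switching costs and unknown path length $V$ (Corollary 1).

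## II. Related Work

Yu et al. [2] schedule visits to stations with known Poisson rates. Baykal et al. [1] allow unknown, varying rates and restart an elimination algorithm at intervals tuned to $V$. Variation budgets come from Besbes et al. [3]. That line of work, recently refined in [4], compares with the best arm at each instant and does not charge for switching.

For adversarial bandits with switching cost $D$, playing in blocks gives regret of order $(nD)^{1/3}T^{2/3}$ [5], [6]. Dekel et al. [7] proved this optimal up to logarithms, and Gan [8] found the exact order for unit costs. Koren et al. [9] treat metric costs. These bounds do not improve when the variation is small. The best-of-both-worlds bounds of [6], [10] improve when the gaps between arms are fixed, which we do not assume. Path-length bounds [11]–[13] concern noiseless losses and free switching. We know of no published weak-regret bound for this problem with an exponent of $T$ below $2/3$ when $V\ge1$.

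We borrow several ideas. Bubeck et al. [12] pay for the variance of an estimator with reward earned by favoring a recently good arm. Gan [8] does so with detours, and also compares two arms at dyadic scales around a switch. Our outer learner is log-barrier mirror descent, as in [11]. Our local rate estimates follow Lepski's principle [14], and our observable proxy for variation is a multiresolution fit in the style of Davies and Kovac [15]. The lower bound uses the multiscale random walk and switch-counting argument of [7]. The new ingredients are an unbiased estimator whose trips are triggered by observed changes, a harvesting rule that pays for its variance, and the hard instances for slow robots.

## III. Problem Definition

Station $i\in[n]$ produces an independent Poisson process with rate $\lambda_i(t)$, fixed in advance. We choose the unit of time so that the known bound $\lambda_{\max}$ on the rates is 1. As in [1], we require

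$$\sum_j\max_i|\lambda_i(t_{j+1})-\lambda_i(t_j)|\le V\quad\text{for every partition }(t_j)\text{ of }[0,T].\tag{2}$$

Let $N_i(I)$ be the number of events at station $i$ during an interval $I$. A policy $\pi$ may be adaptive and randomized, and it chooses its starting station. It records events only at the station it occupies, and none while traveling. If it records $N(\pi,T)$ events, its weak regret is

$$R(\pi,T)=\max_i\int_0^T\lambda_i(t)\,dt-N(\pi,T).$$

**Assumption 1.** All travel times are at most a known $D\ge1$. Also $n\ge2$, $V\ge1$ and $T\ge nD$.

Our upper bound covers faster robots and smaller variations by taking $D=1$ or $V=1$.

**Problem 1.** *Determine the smallest bound on $\mathbb E[R(\pi,T)]$ that a policy can guarantee under (2) and Assumption 1.*

Define

$$\Gamma=\min\{T,\ \sqrt{nDT}+T^{1/3}V^{2/3}+DV\}.$$

Then $(nDT\Gamma)^{1/3}$ equals (1) up to an absolute constant.

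## IV. Methods

The robot rests at a station drawn from a learned distribution. Occasionally it compares two stations during a window, which we call a *duel*. Readings taken close together in time cancel the drift that the two stations share. The remaining variance comes from times when their rates differ, and at those times the robot can earn extra reward by visiting the better station.

Short disagreements are the difficulty. Sampling them at random times creates more variance than they can repay. We therefore let changes at the occupied station trigger trips. The robot cannot know whether the other station would have triggered the same trip, so we divide responsibility between the stations by an exact telescoping identity.

### A. Phases and duels

Let $L$ be the least power of two that is at least $20\ln T$, and let $\tau$ be the least power of two that is at least $\max\{D,L\}$. Divide time into *ticks* of length $\tau$. Each move is allotted one tick, whose events are ignored. Until Sec. V-D, all intervals are unions of ticks, $t$ ranges over their starting times, and $\int\cdot\,dt$ means $\tau\sum_t$.

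A phase has a resolution $\beta\le1$, which is a power of two. Set

$$h=2^{10}\max\{\tau,L/\beta\},\qquad w=2^{13}\tau/\beta^2,\qquad \mathcal A=\{1,\tfrac12,\dots,\beta\},\qquad \zeta_b=\sqrt{Lb/h}.$$

We call the elements of $\mathcal A$ *levels*. For every level $b$,

$$\zeta_b\le b/32,\qquad 8h/b\le w,\qquad L/h\le\beta.\tag{3}$$

Windows have length $w$. A *fit* for station $i$ on a window $W$ is a function $f:W\to[0,1]$, constant on ticks, such that

$$\Big|N_i(I)-\int_I f\Big|\le\sqrt{L|I|}\quad\text{for all intervals }I\subseteq W.\tag{4}$$

Let $v_i(W)$ be the least total variation of a fit, or $\infty$ if there is none. A robot that stays at $i$ can compute it by linear programming.

Let $P=L^\kappa$, where the absolute constant $\kappa$ is fixed in Lemma 6. A duel of $i$ against $i'$ labels the two stations 1 and 2 by a fair coin. It then runs one of three modes, each with probability $1/3$. Its outputs $\hat\Delta$ and $\hat\rho$ are zero unless specified.

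- *Survey:* stay at station 1 and set $\hat\rho=\min\{w,hv_1(W)\}$.
- *Harvest:* run the rule of Sec. IV-B.
- *Estimate:* obtain $Z$ from Sec. IV-C. Let $\hat\Delta$ be $3Z$ clipped to $[-Pw,Pw]$, with its sign reversed if $i$ has label 2.

Write $\mathcal B(q,p)=\sum_j(q_j/p_j-1-\ln(q_j/p_j))$.

**Algorithm 1: Monitoring by Duels**

```
Input: n, T, D.
β ← least power of two that is at least (nD/T)^(1/4)
repeat                                  // one phase
   J ← ⌈(β⁴T/(nD))^(1/3)⌉;  η ← 1/(2PJ²w);  p ← uniform;  Σ ← 0
   while Σ ≤ β²T/J                      // one round: a spare tick, then J windows
      if the round would end after T, stay put until T and halt
      draw i, i' independently from p, and one window uniformly
      duel i against i' in that window; rest at i in the others
      F̂ ← J Δ̂ e_i / p_i
      p ← argmax of η⟨q,F̂⟩ − B(q,p) over distributions q
      Σ ← Σ + ρ̂
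   β ← 2β
```

The robot reaches the duel's starting station in the tick before the window and returns in the tick after it. A phase with $\beta=1$ lasts until $T$, because $\hat\rho\le w$.

### B. Harvesting

Draw $a\in\mathcal A$ uniformly. With probability $1-a$, stay at station 1. Otherwise divide $W$ into *cells* of length $s=8h/a$, grouped into *blocks* of length $\max\{aw,s\}$.

To *check* a cell, spend its first two quarters at the two stations, in an order given by a fresh fair coin. Let $\hat d$ be the empirical rate of station 1 minus that of station 2, each measured on the second half of its quarter. The cell is a *hit* if $|\hat d|\ge a/4$ and a *miss* otherwise. It is *strong* if $|\hat d|\ge3a/4$.

On a hit, spend the second half of the cell at the station with the larger count. On a miss, go to a fresh random one of the two stations and stay there until the next check or the end of the block. Each move uses the first tick of the stay it begins.

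Begin each block at a fresh random station and proceed as follows.

1. Check one uniformly chosen cell. If it is not strong, treat it as a miss and make no more checks in this block.
2. Otherwise check successive cells until the first miss. Define $j$ so that the number of hits so far lies in $[2^j,2^{j+1})$.
3. For the rest of the block, advance one cell after a hit and $\lceil2^{j-1}\rceil$ cells after a miss, and check the cell reached.

### C. Estimating

Take $W=[0,w)$. The target is $\Delta=N_1(W)-N_2(W)$.

*Readings.* A *probe* at time $t$ consists of consecutive stages $b=1,\frac12,\dots$. Stage $b$ lasts $4h/b$. Station 1 is read in its second quarter and station 2 in its fourth, with moves in the adjacent ticks. A probe down to level $b$ fits in $[t,t+8h/b)$.

Put $x_i^2(t)=0$, where superscripts denote levels. Let $x_i^b(t)$ be station $i$'s empirical rate in stage $b$, clipped to within $2b$ of $x_i^{2b}(t)$. Thus $x_i^b(t)$ is a function of station $i$'s events alone, defined whether or not the probe is made. Set

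$$d^b=x_1^b-x_2^b,\qquad \mathrm{sh}_b(x)=\operatorname{sgn}(x)(|x|-2b)_+,\qquad z^b=\mathrm{sh}_b(d^b)-\mathrm{sh}_{2b}(d^{2b}).$$

Let $b(t)$ be the smallest level $b$ with $t+8h/b\le w$, or 2 if there is none. Define

$$\mathrm{res}_i=N_i(W)-\int x_i^{b(t)}(t)\,dt,\qquad z^{\rm low}(t)=d^{b(t)}(t)-\mathrm{sh}_{b(t)}(d^{b(t)}(t)).$$

Telescoping gives

$$\Delta=\mathrm{res}_1-\mathrm{res}_2+\int z^{\rm low}\,dt+\sum_{b\in\mathcal A}\int_{t\le w-8h/b}z^b\,dt.\tag{5}$$

*Claims.* Fix a level $b$, and put $s=8h/b$ and $\zeta=\zeta_b$. Draw an offset $o$ uniformly from $\{0,\tau,\dots,s-\tau\}$. The cells $c=0,\dots,M-1$ are now the intervals $[o+cs,o+(c+1)s)$ contained in $W$. Write $x_i(c)$, $d(c)$ and $z(c)$ for the level-$b$ quantities at the start of cell $c$. Then $s\sum_cz(c)$ is unbiased for the level-$b$ term of (5).

Put $g_0=0$, and for $1\le k\le L$ draw $g_k$ uniformly from $\{2^k,\dots,2^{k+1}-1\}$. For each cell $c$, let $c_k=c-g_k$, and let $K=K(c)<L$ be the last index with $c_K\ge0$.

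Let $\chi$ equal 0 on $(-\infty,1/L]$, equal 1 on $[1-1/L,\infty)$, and be linear in between. It satisfies $\chi(u)+\chi(1-u)=1$. Its Lipschitz constant $\gamma=(1-2/L)^{-1}$ satisfies $\gamma^L\le16$.

Set $r_0=z(c)$. For $0\le k<K$, define

$$y_1=x_1(c_k-1)-x_1(c_{k+1}),\qquad y_2=x_2(c_{k+1})-x_2(c_k-1),\qquad \theta_k=4\zeta+2^ks/w.$$

Call $(c,k,i)$ *active* if $\min\{|y_i|,b\}\ge\theta_k$. Let $\alpha_i=\chi(y_i/d(c_k))$ if $(c,k,i)$ is active and $d(c_k)\ne0$, and let $\alpha_i=0$ otherwise. Station $i$ *claims* $q_{k,i}(c)=r_k\alpha_i$.

Let $r_{k+1}$ be $r_k(1-\alpha_1-\alpha_2)$ clipped to absolute value at most $2\gamma^{k+1}|d(c_{k+1})|$, and let $e_k$ be the signed amount removed by clipping. Then

$$z(c)=\sum_{k<K}\big(q_{k,1}(c)+q_{k,2}(c)\big)+u(c),\qquad u(c)=r_K+\sum_{k<K}e_k.\tag{6}$$

*Experiments.* Choose one experiment uniformly from the following list, and let $Z$ be its output times the length of the list.

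(a) For $i=1,2$: stay at $i$, and output $\mathrm{res}_1$ or $-\mathrm{res}_2$ respectively.

(b) Draw $t$ with probability proportional to $b(t)$, probe there, and output $\frac{z^{\rm low}(t)}{b(t)}\int b(t')\,dt'$.

(c) For each $b$: draw one cell with probability $\pi_c\propto1/(c+1)$, probe the cells $c_k$ and $c_k-1$ that determine $u(c)$, and output $su(c)/\pi_c$. Output 0 if there are no cells.

(d) For each $b$, each $k<L$ and each $i$: rest at $i$. For each active $(c,k,i)$, issue a *request* at the start of cell $c_k$, independently with probability $\pi_c=2^{-k}\min\{|y_i|,b\}$. Output the sum of $sq_{k,i}(c)/\pi_c$ over the requests.

A request probes $c_k$ stage by stage. If a stage $b'$ gives $|d^{b'}(c_k)|>L|y_i|+4b'$, the request is abandoned. In that case $|d(c_k)|>L|y_i|$, because $|d^b-d^{b'}|\le4b'$, so the claim is zero. Otherwise the request also probes $c_j$ and $c_j-1$ for all $j<k$, which determines the claim. Requests for the same cell share one probe. The robot is always back at $i$ for the quarters in which $i$ is read, so it knows $y_i$ before cell $c_k$ begins.

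## V. Analysis

We first show that harvesting pays for the variance of $\hat\Delta$ within one window. We then sum over rounds and phases, and finally prove the lower bound. The letter $C$ denotes absolute constants, and $X\preceq Y$ means $X\le L^CY$.

### A. Preliminaries

If necessary, extend the rates as constants to the end of the last tick.

**Lemma 1 (Concentration).** With probability at least $1-2T^{-4}$, the tick averages of $\lambda_i$ satisfy (4) for every station $i$ and every interval. On this event $N_i(I)\le2|I|$ for all $i$ and $I$, and $\sum_W\max_iv_i(W)\le V$ for every family of disjoint windows.

*Proof.* Since $|I|\ge L$, Bernstein's inequality for Poisson variables bounds each failure probability by $2e^{-3L/8}$. There are at most $T^3$ pairs $(i,I)$. Averaging over ticks does not increase variation, so the last statement follows from (2). □

Until the end of the proof of Theorem 1, fix event streams for which this event holds. Expectations are over the policy's coins. Each move then costs at most $2\tau$ events.

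Consider a duel, so that $w\le T$. Fix fits $f_1,f_2$ of least variation and put $\delta=f_1-f_2$. Let $v(I)$ be the sum of their variations on $I$, and let $v=v(W)$. The *surplus* $S$ is the number of events recorded in $W$ minus $(N_1(W)+N_2(W))/2$.

For $a\in\mathcal A$, let $E_a=\{t\in W:|\delta(t)|\ge a\}$, and let $\mathcal I_a$ partition $W$ into intervals of length $aw$. Define

$$Q_a=\frac aw\sum_{I\in\mathcal I_a}|E_a\cap I|^2,\qquad Q=\sum_aQ_a,\qquad U=w(Q+\tau+hv).$$

These quantities do not depend on the labeling. Let $A=\int|\delta|$. We have $A\le\beta w+2\sum_aa|E_a|$, and Cauchy–Schwarz gives $(a|E_a|)^2\le wQ_a$. Hence

$$\beta^2w^2+A^2\preceq U.\tag{7}$$

### B. Regret over a window

**Lemma 2 (Harvest).** In harvest mode, $\mathbb E S\ge Q/(128L^2)-CL(\tau+hv)$.

*Proof.* Fix $a$ and a block $B$ of $M$ cells. By (3) and (4),

$$|\hat d-\delta(t)|\le a/16+v(c)\quad\text{for all }t\text{ in cell }c.\tag{8}$$

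Except in the second half of a hit, the station for each stay is set by a fair coin that is independent of the start and length of that stay. Such stays have mean surplus zero before travel costs. The second half of a hit has surplus at least

$$\frac{2h}{a}\Big(\frac{3a}{16}-v(c)\Big)-\sqrt{4Lh/a}\ \ge\ \frac{5h}{16}-\frac{2hv(c)}a.$$

The moves of a check cost at most $6\tau\le h/16$. The expected surplus of the block is therefore at least

$$\tfrac h4\,\mathbb E[\text{hits}]-6\tau\,\mathbb E[\text{misses}]-2hv(B)/a-2\tau.$$

To count hits and misses, fix the order coins of all cells in advance. A *run* is a maximal sequence of consecutive hit cells in $B$. A strong cell has *class* $j$ if the number of cells from it to the end of its run, inclusive, lies in $[2^j,2^{j+1})$. Let $m_j$ count the cells of class $j$, and let $m=\sum_jm_j$. Let $r$ count the runs that contain a strong cell. Each run has at most $2^j$ cells of class $j$.

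Suppose the starting cell has class $j$. The robot checks the rest of that run. In each later run with a class-$j$ cell, it skips fewer than $2^{j-1}$ of at least $2^j$ cells. So its hits number at least half of the class-$j$ cells from the start onward, and

$$\mathbb E[\text{hits}]\ge\sum_j\frac{m_j^2}{4M}\ge\frac{m^2}{4LM}.$$

A start of class $j$ has probability at most $r2^j/M$ and leads to at most $1+2M/2^j$ misses. Hence $\mathbb E[\text{misses}]\le1+2Lr$.

By (8), the cells from a strong cell through the next miss carry variation at least $a/8$. These spans are disjoint for different runs, so $r\le1+8v(B)/a$.

Let $\bar m_B\le M$ count the cells of $B$ that meet $E_a$. Such a cell is strong unless $v(c)>a/8$. Therefore $m^2/M\ge\bar m_B^2/M-16v(B)/a$, and the expected surplus of the block is at least

$$\frac{h\bar m_B^2}{16LM}-CL\big(\tau+hv(B)/a\big).$$

Sum over the at most $1/a$ blocks and multiply by the probability $a$ of running the rule. It remains to check that $ah\sum_B\bar m_B^2/M\ge Q_a/8$. If $aw\ge s$, this follows from $M=aw/s$ and $s\bar m_B\ge|E_a\cap B|$. Otherwise $M=1$, and the left side is at least $a^2|E_a|/8\ge Q_a/8$. Averaging over the at most $L$ levels finishes the proof. □

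**Lemma 3 (Readings).** For a level $b\ge b(t)$, let $v^b(t)=v([t,t+8h/b))$. Then

$$|x_i^b(t)-f_i(t)|\le\zeta_b+v^b(t),\qquad |d^b(t)-\delta(t)|\le2\zeta_b+v^b(t).\tag{9}$$

Moreover, $(\int b(t)\,dt)^2\preceq U$ and $\mathrm{res}_i^2\preceq U$.

*Proof.* We prove the first bound with only the variation of $f_i$ on the right. Adding the two stations' bounds then gives the second. The unclipped rate satisfies the bound by (4), and no clipping occurs at $b=1$. If the rate is clipped downward, the upper bound persists, and by induction

$$x_i^b=x_i^{2b}+2b\ge f_i(t)-\zeta_{2b}-v^{2b}(t)+2b\ge f_i(t)-v^b(t).$$

Upward clipping is symmetric.

For $b\in\mathcal A$, the set where $b(t)=2b$ has measure at most $8h/b$. So $\int b(t)\,dt\le\beta w+16hL\preceq\beta w$, and (7) applies.

Next, $|x_i^{b(t)}-x_i^b|\le2b$ for $b\ge b(t)$. Apply (9) at the smallest such level with $v^b(t)\le b$, or use $x_i^{b(t)}\in[0,2]$ if there is none. This gives

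$$|x_i^{b(t)}(t)-f_i(t)|\le4b(t)+8\sum_{b\in\mathcal A,\ b\ge b(t)}b\,\mathbf 1\{v^b(t)>b\}.$$

The set where $v^b(t)>b$ has measure at most $\min\{w,8hv/b^2\}$, so each summand integrates to at most $\sqrt{8whv}$. Finally, $|N_i(W)-\int f_i|\le\sqrt{\tau w}$. □

**Lemma 4 (Moments of the Estimate).** For either labeling, $\mathbb EZ=\Delta$, $\mathbb EZ^2\preceq U$, and $\mathbb E\exp(|Z|/(L^Cw))\le2$.

*Proof.* Unbiasedness follows from (5) and (6). There are $O(L^2)$ experiments, so it suffices to bound each output separately. The outputs of (a) and (b) are $O(w)$, and Lemma 3 bounds their squares. Now fix $b$. Sums over $c$ range over the cells where the summand is defined.

*Step 1: the size and support of $z$.* Since $|d^b-d^{2b}|\le4b$, we have $|z(c)|\le\min\{6b,2|d(c)|\}$. Also $|1-\alpha_1-\alpha_2|\le1$. Therefore

$$|r_k|\le|z(c)|\le\min\{6b,2|d(c)|\},\qquad |r_k|\le2\gamma^k|d(c_k)|.\tag{10}$$

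If $z(c)\ne0$, then $|d^b|>2b$ or $|d^{2b}|>4b$. By (9), either $v(c)\ge b/4$ or $|\delta|\ge b$ throughout $c$. The number of such cells therefore satisfies

$$n_b\le\min\{w/s,4v/b\}+A/(8h).$$

Let $\omega(c)$ be the variation on cells $c-1$ and $c$ together, or on cell 0 alone if $c=0$. Put $\varepsilon_k(c)=\min\{|z(c)|,\zeta+\omega(c)+\omega(c_k)\}$. Using $sb=8h$, $s\zeta^2=8L$, (3) and (7), we get

$$\Big(s\sum_c|z(c)|\Big)^2\le C(whv+A^2)\preceq U,\tag{11}$$

$$ws\sum_c\varepsilon_k(c)^2\le Cws(\zeta^2n_b+bv)\le C(whv+\beta wA)\preceq U.\tag{12}$$

*Step 2: pairs of cells.* Let $\phi_k(x)=x\min\{2^k,xw/s\}$. We claim that

$$\mathbb E\,s^2\sum_c\phi_k(|r_k|)\preceq U.\tag{13}$$

Let $m(c)$ be the minimum of $|\delta|$ over cells $c$ and $c_k$. By (9) and (10), $|r_k|\le C(m(c)+\varepsilon_k(c))$. Thus

$$\phi_k(|r_k|)\le C\phi_k(m(c))+C(w/s)\varepsilon_k(c)^2.$$

The second term is covered by (12). For the first, put $\ell=2^ks$ and $\mu=\min\{|\delta(t)|,|\delta(t')|\}$. The gap $g_k$ is less than $2^{k+1}$ and takes each value with probability at most $2^{-k}$. Hence

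$$\mathbb E\,s^2\sum_c\phi_k(m(c))\le\iint_{|t-t'|<2\ell}\mu\min\{1,\mu w/\ell\}\,dt\,dt'.$$

Pairs with $\mu<\beta$ contribute at most $4\beta^2w^2$. The pairs in $E_a\times E_a$ at distance less than $2\ell$ have measure at most $(3+4\ell/(aw))\sum_{I\in\mathcal I_a}|E_a\cap I|^2$. So the pairs with $\mu\in[a,2a)$ contribute at most $28wQ_a$. This proves (13).

*Step 3: experiment (d).* By (10) and $\chi(x)\le\gamma|x|$, we have $|q_{k,i}(c)|\le C\min\{|y_i|,b\}=C2^k\pi_c$. Also $|q_{k,i}(c)|\le|r_k|$, and activity gives $\pi_c\ge s/w$. Therefore $q_{k,i}(c)^2/\pi_c\le C\phi_k(|r_k|)$.

Given the offset and gaps, the requests are independent. The second moment is thus at most

$$\Big(s\sum_c|z(c)|\Big)^2+Cs^2\sum_c\phi_k(|r_k|),$$

and (11) and (13) apply. Each term of the output has size at most $C2^ks\le Cw$, and their expected absolute values sum to at most $6w$. The exponential bound follows from independence and $e^x\le1+2x$ on $[0,1]$.

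*Step 4: experiment (c).* We first show that

$$|e_k|\le\min\{|r_k|,\ C(\theta_k+\omega(c_k))\}.\tag{14}$$

The first bound is immediate. The second follows from (10) if $b<\theta_k$ or $d(c_k)=0$. Otherwise, an inactive station has $|y_i|<\theta_k$. We have

$$|1-\chi(u_1)-\chi(u_2)|=|\chi(1-u_1)-\chi(u_2)|\le\gamma|1-u_1-u_2|$$

and $y_1+y_2=d(c_k-1)-d(c_{k+1})$. Consequently

$$|1-\alpha_1-\alpha_2|\le\gamma\,\frac{|d(c_{k+1})|+|d(c_k)-d(c_k-1)|+2\theta_k}{|d(c_k)|}.$$

Multiply by $|r_k|\le2\gamma^k|d(c_k)|$. The first term becomes the clipping threshold, and $|d(c_k)-d(c_k-1)|\le4\zeta+2\omega(c_k)$ by (9). This proves (14).

Since $c+1\le\min\{w/s,2^{K+2}\}$, we obtain

$$(c+1)r_K^2\le C\phi_K(|r_K|),\qquad (c+1)e_k^2\le C\phi_k(|r_k|)+C(w/s)\varepsilon_k(c)^2.$$

The second moment is at most $Ls^2\sum_c(c+1)u(c)^2$. Its expectation is $\preceq U$ by (6), Cauchy–Schwarz, (12) and (13). The output itself is $O(L^2w)$. □

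**Lemma 5 (Cost of Estimating).** In estimate mode, $-\mathbb ES\preceq\tau+hv$.

*Proof.* In (a)–(c), the route does not depend on the data or on the labeling coin. Its mean surplus is therefore zero apart from $O(L^2)$ moves. In (d), resting at $i$ throughout would also have mean surplus zero. It remains to bound the cost of the requests.

Let $\Omega(c)$ be the variation on cells $c_{k+1},\dots,c$, so that $\sum_c\Omega(c)\le2^{k+2}v$. Activity and (9) give $4\zeta\le|y_i|\le2\zeta+3\Omega(c)$. Hence $|y_i|\le6\Omega(c)$.

A request executes a stage $b'<1$, in any cell, only after $c_k$ has passed the test at stage $2b'$. By (9), we then have $|\delta|\le C(b'+L\Omega(c))$ on all cells the request uses. This bound is trivial for $b'=1$. By (4), the visit to the other station in that stage costs at most

$$4\tau+\frac h{b'}\big(C(b'+L\Omega(c))+2\zeta_{b'}\big)\preceq h+s\,\Omega(c).$$

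A request makes $O(L^2)$ visits and has probability at most $2^{-k}\min\{6\Omega(c),b\}$. Since $sb=8h$, its expected cost is $\preceq2^{-k}h\,\Omega(c)$. Summing over $c$ gives $\preceq hv$. □

**Lemma 6 (Duel).** For a large enough absolute constant $\kappa$,

$$\big|\mathbb E\hat\Delta-(N_i(W)-N_{i'}(W))\big|\le\frac1T,\qquad \mathbb E\Big[\frac{\hat\Delta^2}{Pw}-S\Big]\preceq\tau+\mathbb E\hat\rho.$$

*Proof.* The exponential moment in Lemma 4 bounds the clipping bias by $6L^Cw\exp(-P/(3L^C))$. This is at most $1/T$ for large $\kappa$.

Survey mode has mean surplus zero. Lemmas 2, 4 and 5 therefore give

$$\mathbb E\hat\Delta^2\le L^Cw(Q+\tau+hv),\qquad \mathbb ES\ge Q/(384L^2)-L^C(\tau+hv),$$

with $C$ independent of $\kappa$. For large $\kappa$ the net coefficient of $Q$ is nonpositive, so $\mathbb E[\hat\Delta^2/(Pw)-S]\preceq\tau+hv$. This expectation is also at most $(P+2)w$. Since $\mathbb E\hat\rho\ge\min\{w,hv\}/6$, the lemma follows. □

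### C. Total Regret

**Theorem 1 (Upper Bound).** Under Assumption 1, Algorithm 1, which does not use $V$, satisfies

$$\mathbb E[R(\pi,T)]\le C(\log_2T)^C\,(nDT\Gamma)^{1/3}.$$

*Proof.* Let $*$ be the benchmark station, and condition on the start of a phase $\beta$. In a round, let $F_j$ be the number of events at station $j$ in its $J$ windows. Both duelists have law $p$. The conditional expected regret of the round, against the realized count of $*$, is thus at most

$$F_*-\langle p,F\rangle-\mathbb ES+6\tau.$$

By Lemma 6, $\mathbb E\hat F_j$ is within $J/T$ of $F_j-\langle p,F\rangle$.

Let $p'$ be the updated distribution and put $x=\eta J\hat\Delta$, so that $|x|\le1/2$. For any positive distribution $u$, the three-point inequality for $\mathcal B$ gives

$$\eta\langle u-p,\hat F\rangle\le\mathcal B(u,p)-\mathcal B(u,p')+\max_{y>0}\{x(y-1)-(y-1-\ln y)\}.$$

The maximum equals $-x-\ln(1-x)\le x^2$. Take $u=(1-1/T)e_*+\mathbf 1/(nT)$. Its divergence from the uniform distribution is at most $n\ln T$. Replacing $e_*$ by $u$ costs $O(1)$ over the phase, as does the bias of $\hat F$.

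Sum over the rounds of the phase, whose number is a bounded stopping time. Since $x^2/\eta\le\hat\Delta^2/(Pw)$, Lemma 6 shows that the expected regret of the phase is

$$\preceq\ nJ^2w+\frac{\tau T}{Jw}+\mathbb E\sum\hat\rho\ \preceq\ nJ^2w+\frac{\beta^2T}{J}\ \preceq\ (nDT^2\beta^2)^{1/3}.\tag{15}$$

Here we used $\sum\hat\rho\le\beta^2T/J+w$, then $w\preceq D/\beta^2$ and $\beta^4T\ge nD$. An unfinished last round costs $O(Jw)$, which (15) also covers.

By Lemma 1, $\mathbb E\sum\hat\rho\le hV/J$. Markov's inequality shows that the phase is followed by another with probability at most $hV/(\beta^2T)$.

Put $\beta_*=(\Gamma/T)^{1/2}$. The first phase has $\beta\le2\beta_*$. By (15), the phases with $\beta\le2\beta_*$ together cost $\preceq(nDT\Gamma)^{1/3}$. Later phases can exist only if $\beta_*<1$, and then $DV/T\le\beta_*^2$ and $V/T\le\beta_*^3$. Since $h\preceq D+1/\beta$, a phase $\beta>2\beta_*$ is reached with probability $\preceq(\beta_*/\beta)^2$. The bound (15) grows only as $\beta^{2/3}$, so these phases contribute the same order in expectation.

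Finally, average over the event streams. By Cauchy–Schwarz, those excluded by Lemma 1 contribute at most $\big((T^2+T)\cdot2T^{-4}\big)^{1/2}=O(1)$. □

### D. Lower Bound

In this subsection all travel times equal $D$, and auxiliary symbols are defined afresh. We assume only $n\ge2$, $V\ge1$, $T\ge\max\{2,nD\}$ and $D\ge1/T$.

Fix a policy, and let $R$ be its worst expected regret under (2). We may assume that it starts no trip it cannot finish. Let $M$ be its number of trips.

**Lemma 7 (Patrolling).** $R\ge\sqrt{nDT}/16$.

*Proof.* Let all rates be $1/2$, so that $\mathbb EM\le2R/D$. Split $[0,T]$ into $m=\lceil\sqrt{T/(nD)}\rceil$ equal intervals. The robot visits at most $m+M$ of the $nm$ station–interval pairs. If $R\le nmD/8$, some pair is therefore unvisited with probability at least $1/4$. Raising the rate of that pair to 1 uses variation at most 1 and does not change this probability. Hence $R\ge\min\{nmD,T/m\}/8$. □

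We now construct two families of random instances. Each divides time into $m\le T$ blocks of length $\ell=T/m$. Let $H=\log_2(2T)$.

Following [7], let $\mathrm{pa}(k)$ be $k$ minus the largest power of two dividing it. Set $\mu_0=1/2$ and $\mu_k=\mu_{\mathrm{pa}(k)}+\xi_k$, with independent $\xi_k\sim\mathcal N(0,\sigma^2)$. By [7, Lemma 2], each $\mu_k$ involves at most $H$ increments, and each integer lies in at most $H$ of the ranges $(\mathrm{pa}(k),k]$.

Take $\sigma=a/(3H)$, with $a\le1/12$ specified below. The Gaussian tail bound shows that $G=\{\max_k|\mu_k-1/2|\le a\}$ has probability at least $1-T^{-3}$.

Under hypothesis $i\in\{0,\dots,n\}$, put $\mu_{k,j}=\mu_k+\epsilon\mathbf 1\{j=i\}$, where $0<\epsilon\le p/12$ and $p$ is specified below. Let $\psi$ denote clipping to $[1/3,2/3]$. On $G$ no clipping occurs.

*Family A.* Take $m=\lfloor\min\{T,T^{1/3}V^{2/3}\}\rfloor$, $p=m/T$ and $a=\sqrt p/12$. Station $j$ has rate $\psi(\mu_{k,j})$ in block $k$. On $G$, the variation is at most $2am\le V$.

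*Family B*, used when $D\ge1$. Take $m=\lfloor\min\{V,T/D\}\rfloor$, $p=D/(8\ell)\le1/8$ and $a=1/12$. In block $k$, draw a common bit with mean $\psi(\mu_k)$. Each station $j$ is independently *detached* with probability $p$. It copies the common bit unless it is detached, in which case it draws its own bit with mean

$$\tfrac12+\tfrac{1-p}{p}\big(\psi(\mu_{k,j})-\psi(\mu_k)\big)\in[\tfrac12,\tfrac23].$$

Its rate in the block is $(1+\text{bit})/3$. The variation is at most $m/3\le V$. The overall mean of station $j$'s bit is

$$p/2+(1-p)\psi(\mu_{k,j})\in[\tfrac13,\tfrac23].\tag{16}$$

Let $X_k$ be the station occupied or being approached at the start of block $k$. A trip starting at that instant counts as part of block $k$. Let $M_i$ count the trips from or to $i$, plus one if $X_1=i$. Then $\sum_iM_i=2M+1$. Write $\mathbb P_i$ for the law of the policy's coins and observations under hypothesis $i$.

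**Lemma 8 (Information per Trip).** In both families, $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le CH^3\epsilon^2\,\mathbb E_0M_i/p$ for every $i\ge1$.

*Proof.* We add information to the transcript, which can only increase the divergence, and apply the chain rule.

At the start of block $k$, reveal $Y_k=\mu_{k,X_k}$. Set $Y_0=1/2$ and $X_0=0$. Given the past, $Y_k$ is Gaussian with variance $\sigma^2$. Its means under the two hypotheses differ by $\epsilon$ if exactly one of $X_k$ and $X_{\mathrm{pa}(k)}$ equals $i$, and agree otherwise. The first case occurs for at most $HM_i$ indices $k$. These steps contribute at most $\epsilon^2H\,\mathbb E_0M_i/(2\sigma^2)$, which is within the claimed bound.

In Family A, given $Y_k$, the observed rates agree under the two hypotheses until a trip from or to $i$ begins. Afterward they differ by at most $\epsilon$ and are at least $1/3$. Each block with such a trip contributes at most $3\epsilon^2\ell=3\epsilon^2/p$.

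In Family B, split the bits into two groups: the bit of $i$, and all the others including the common bit. Reveal the group containing $X_k$'s bit at the start of the block. Its law given $Y_k$ is the same under both hypotheses, by (16) when $X_k=i$ and by construction otherwise. Reveal the other group only if a trip from or to $i$ begins in the block.

Given $Y_k$, the pair consisting of the common bit and the bit of $i$ has four probabilities. Each is at least $p/9$ and differs by $O(\epsilon)$ between the hypotheses. Its divergence is therefore $O(\epsilon^2/p)$. Conditioning on the coordinate already revealed multiplies this by at most 3. Given the common bit, the other stations' bits add no divergence, and given the revealed bits, neither do the Poisson events.

In either family, at most $M_i$ blocks contribute. □

Let $\Theta_i$ be the fraction of time spent at $i$ in Family A, and the fraction of blocks with $X_k=i$ in Family B.

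**Lemma 9 (Regret on the Hard Instances).** In both families, for every $i\ge1$,

$$\frac D6\,\mathbb E_0M\le5R,\qquad \frac{\epsilon T}4\,\mathbb E_i[(1-\Theta_i)\mathbf 1_G]\le5R.$$

*Proof.* The instance satisfies (2) on $G$. So the mean regret under each hypothesis is at most $R+T^{-2}$, which is at most $5R$ by Lemma 7. In Family A both claims follow directly: rates are at least $1/3$, and station $i$ is always best, by a margin of $\epsilon$ on $G$.

In Family B, compare the policy with the reward of station $X_k$ over the whole of block $k$. Traveling loses at least $1/3$ per unit time. Moving gains at most $\ell/3$ in a block, and it gains nothing unless a trip begins there and either $X_k$ or a destination is detached.

Until the first trip, the policy's observations depend on the block's bits only through the bit of $X_k$. Given that bit, the walk and the past, $X_k$ is detached with probability at most $3p$, by (16). Each destination not yet visited in the block is detached with conditional probability $p$. The total expected gain is thus at most $(4p\ell/3)\,\mathbb EM=(D/6)\,\mathbb EM$, while travel loses at least $(D/3)\,\mathbb EM$.

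It remains to compare $X_k$ with a fixed station, using (16). Under hypothesis 0 their mean rates agree, which gives the first claim. Under hypothesis $i$, given the walk and the past, station $i$ has mean rate at least that of $X_k$. On $G$, when $X_k\ne i$, the excess is $(1-p)\epsilon/3\ge\epsilon/4$. This gives the second claim. □

**Theorem 2 (Lower Bound).** Under the conditions of this subsection, every policy, even one that knows $V$, satisfies

$$\sup_{\lambda\text{ satisfying (2)}}\mathbb E[R(\pi,T)]\ \ge\ \frac{(nDT\Gamma)^{1/3}}{C\log_2T}.$$

*Proof.* We show for each family that

$$CH^3R^3\ge nDT\cdot pT.\tag{17}$$

Put $\epsilon=200R/T$. If $\epsilon>p/12$, then $R>pT/2400$, and Lemma 7 gives (17).

Otherwise, suppose that the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ over $i\in[n]$ is at most $1/8$. Since $\sum_i\Theta_i\le1$, Pinsker's inequality bounds the average of $\mathbb E_i\Theta_i$ by $1/n+1/4\le3/4$. As $\mathbb P(G^c)\le1/8$, Lemma 9 gives $5R\ge\epsilon T/32>6R$, a contradiction.

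So the average divergence exceeds $1/8$. Lemmas 7 and 9 give $2\mathbb E_0M+1\le CR/D$. Lemma 8 then yields $1\le CH^3\epsilon^2R/(pnD)$, which is (17).

Family A has $pT\ge\min\{T,T^{1/3}V^{2/3}\}/2$, and Family B has $pT\ge\min\{T,DV\}/16$. If $D<1$, the first minimum is at least the second, so Family B is not needed. Lemma 7 supplies the remaining term of $\Gamma$. □

## VI. Results

### A. Comparison of rates

In the units of [1], we have $D=\lambda_{\max}T_{\rm travel}$ and $V=V_T/\lambda_{\max}$, and the horizon is $\lambda_{\max}T$. The sum in (1) becomes

$$\lambda_{\max}\sqrt{nT_{\rm travel}T}+\lambda_{\max}^{5/9}(nT_{\rm travel})^{1/3}V_T^{2/9}T^{4/9}+\lambda_{\max}^{2/3}(nT_{\rm travel}^2V_TT)^{1/3}.$$

The table compares guarantees for fixed $n$, ignoring logarithms. Its two middle rows use the budgets simulated in [1].

| $V$ | $D$ | Baykal et al. [1] | Blocking rate [5]–[8] | Minimax rate |
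|---|---|---|---|---|
| $T^{1/4}$ | constant | $T^{3/4}$ | $T^{2/3}$ | $T^{1/2}$ |
| $T^{1/2}$ | constant | $T^{5/6}$ | $T^{2/3}$ | $T^{5/9}$ |
| $T^{2/3}$ | constant | $T^{8/9}$ | $T^{2/3}$ | $T^{16/27}$ |
| $T^{1/2}$ | $T^{1/3}$ | not covered | $T^{7/9}$ | $T^{13/18}$ |

The dependence on $D$ does not follow from the case $D=1$ by rescaling. Treating each period of length $D$ as one noisy round gives a drift term $n^{1/3}D^{5/9}V^{2/9}T^{4/9}$, which is $T^{20/27}$ in the last row. Charging $D$ per switch in the constant-travel formula suggests $T^{2/3}$ there, which Theorem 2 rules out.

### B. Adversarial bandits with switching costs

The regime of slow robots also gives a bound for noiseless feedback.

**Corollary 1.** Consider $T'\ge n$ rounds of an oblivious adversarial bandit with losses $\ell_t\in[0,1]^n$, unit switching costs, and $\sum_t\|\ell_{t+1}-\ell_t\|_\infty\le V$. A learner that does not know $V$ can achieve expected regret, including switching costs, of

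$$\tilde O\big(\sqrt{nT'}+(nVT')^{1/3}\big).$$

*Proof.* We may assume $V\ge1$. Let $D$ be the least power of two that is at least $2^{10}T'$, and put $T=DT'$. Then $\tau=D$, so ticks correspond to rounds. Run Algorithm 1 with all travel times $D$, on simulated events of rate $1-\ell_{t,i}/2$. During a move, play the destination and discard the observation.

A move earns rate zero, which corresponds to loss 2 and so covers both the round's loss and the switching cost. The bandit regret is therefore at most $2/D$ times the surveillance regret. Since $T^{1/3}V^{2/3}\le DV$, we have $\Gamma\le D(\sqrt{nT'}+2V)$, and Theorem 1 gives the result. □

## VII. Conclusion

We determined the minimax weak regret of persistent surveillance, up to logarithmic factors, jointly in the number of stations, the horizon, the variation and the travel time. The variation need not be known, and its cost changes form when the travel time exceeds $(T/V)^{1/3}$.

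The policy's constants and logarithmic factors are large, and we have not tested it in simulation. The lower bound uses equally spaced stations, so clustered layouts may admit smaller regret. For a fixed travel time $0<D<1$, our bounds still match in $n$, $V$ and $T$, but the sharp dependence on $D$ as $D\to0$ remains open.
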